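# A SECOND BUYER BREAKS THE $T^{2/3}$ RATE: TIGHT REGRET FOR WEAKLY BUDGET-BALANCED POSTED PRICES UNDER TRADE-COUNT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In repeated bilateral trade with independent valuations of bounded density, the trade bit suffices for $\widetilde{\mathcal O}(T^{2/3})$ regret under weak budget balance (Anonymous, 2026). That work suggests extending its method to larger markets, where one price is posted to each side and only the number of trades is observed. We show that under weak budget balance no such extension exists in general. With one seller and $n\ge2$ independent, identically distributed buyers, all with bounded densities, the minimax regret against the best fixed price is linear.

If the densities are also bounded away from zero, the minimax regret of this market is $\Theta(T^{(2n+1)/(3n+1)})$, with no logarithmic gap. For two buyers this is $\Theta(T^{5/7})$. Under these two-sided density bounds, with identically distributed traders on each side, we determine the exponent for every fixed market size. It exceeds $2/3$ exactly when one side has a single trader and the other has several.

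## 1 INTRODUCTION

A broker who posts prices to a seller and a buyer often learns only whether they traded. This bit does not show the gains-from-trade (GFT), which the broker wants to maximize. Under weak budget balance (WBB), the seller's price $p$ may never exceed the buyer's price $q$. The broker therefore cannot study one side by making the other an offer it is sure to accept.

Anonymous (2026) shows that regret $\widetilde{\mathcal O}(T^{2/3})$ is still attainable when the valuations are independent with bounded densities. The exponent is optimal (Cesa-Bianchi et al., 2024), so the main room for improvement lies in the scope of the result. The proof uses independence only to factor the trade probability into a seller term and a buyer term. Appendix F of that paper notes that this factorization persists when several sellers face one price and several buyers face another. It suggests that the traders' utilities may then be recoverable from the number of trades. This leads to our question:

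> *In which markets does the number of trades suffice for $\widetilde{\mathcal O}(T^{2/3})$ regret under WBB, and what is the optimal regret in the others?*

Table 1: Minimax regret under WBB and trade-count feedback, with $m$ sellers and $n$ buyers.

| Market | Densities at most $M$ | Densities in $[1/M,M]$ |
|---|---|---|
| $m=n=1$ | $\widetilde\Theta(T^{2/3})$ (Anonymous, 2026) | $\widetilde\Theta(T^{2/3})$ (Anonymous, 2026; Thm. 2) |
| $m=1$, $n\ge2$ | $\Theta(T)$ [Thm. 1] | $\Theta(T^{(2n+1)/(3n+1)})$ [Thms. 2, 3] |
| $m,n\ge2$ | $\Omega(T^{2/3})$ [Thm. 2]; rate open | $\widetilde\Theta(T^{2/3})$ [Thms. 2, 3] |

Note: Valuations are independent, and identically distributed on each side. The parameters $m$, $n$ and $M>1$ are fixed. The two sides are interchangeable.

### 1.1 Our Contribution and Techniques

Table 1 gives the results. The lower bounds hold for every $M>1$, so the $T^{5/7}$ bound for two buyers applies to densities arbitrarily close to uniform.

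For densities in $[1/M,M]$, we also show that regret $\widetilde{\mathcal O}(T^{2/3})$ returns if WBB is relaxed to global budget balance (GBB), or if the broker sees one bit from each side. In bilateral trade with independent valuations of bounded density, neither relaxation changes the exponent. With a second buyer, each one does.

**A hidden scale.** A product does not change when one factor is multiplied by a constant and the other is divided by it. In bilateral trade this ambiguity is harmless, because conditional utilities depend only on ratios of acceptance probabilities. With $n$ buyers who each accept with probability $G(q)$, the buyer factor is $1-(1-G(q))^n$. Rescaling it distorts the ratios of $G$, and so changes the expected value of the buyer who is served.

Here is an example with atoms, for one seller and two buyers.

| | Seller's value is $0.2$ / $1$ with probability | A buyer's value is $0$ / $0.4$ / $0.7$ with probability | GFT at price $0.4$ | GFT at price $0.7$ |
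|---|---|---|---|---|
| Market A | $0.64$ / $0.36$ | $0$ / $0.4$ / $0.6$ | $0.2432$ | $0.2688$ |
| Market B | $1$ / $0$ | $0.6$ / $0.08$ / $0.32$ | $0.2816$ | $0.2688$ |

In both markets, a pair with $0.2\le p\le q$ trades with probability $0.64$ if $q\le0.4$, and $0.5376$ if $0.4<q\le0.7$. No other WBB pair trades. The feedback is identical, but the optimal prices differ.

**The lower bound.** When densities are bounded below, the scale can be measured at a small price $\tau$, which some buyer accepts with probability $1-\Theta(\tau^n)$. We hide a rescaling of size $\tau^n$ from all prices except those within $\tau$ of an endpoint. Trades there have probability $\mathcal O(\tau)$, so detection takes about $\tau^{-(2n+1)}$ rounds of constant regret. Ignoring the rescaling costs about $\tau^nT$. Balancing the two gives the exponent.

**The algorithm.** The algorithm estimates the scale and then searches a dyadic tree of price pairs. With one seller, it uses the measurement just described. With several traders on both sides, it compares the frequencies of two trade volumes, which reveals the scale at the usual square-root rate.

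### 1.2 Related Work

Cesa-Bianchi et al. (2024) prove the bilateral $\Omega(T^{2/3})$ bound using two instances that only costly prices distinguish. They also use indistinguishable instances to rule out learning from one bit with a single price. We follow both proof patterns with a different construction. Chen et al. (2026) estimate acceptance probabilities by chaining ratios under GBB, and Anonymous (2026) probes locally in a dyadic tree under WBB. Our search stage adapts these two ideas. Earning a reserve before subsidizing trades is due to Bernasconi et al. (2024).

For one seller and several buyers, Lunghi et al. (2025) obtain $\widetilde{\mathcal O}(T^{2/3})$ regret with second-price auctions. There, extra buyers help because their bids are observed. Babaioff et al. (2024) learn mechanisms for one seller and two buyers from samples. Feng et al. (2026) use our pricing and matching rules, but with fixed valuations, individual acceptance feedback, deterministic policies and a first-best benchmark. They find regret $\Theta(\log\log T)$ in one-to-many markets and linear regret with three traders per side. Our ordering of the markets is the reverse. For independent valuations of bounded density and two posted prices, we know of no earlier lower bound above $T^{2/3}$ in these markets.

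Measuring a constant where selection is almost certain is known in econometrics as identification at infinity (Heckman, 1990; Andrews & Schafgans, 1998). Our one-seller estimator is an instance of that idea.

## 2 PRELIMINARIES

In each of $T$ rounds, $m$ new sellers and $n$ new buyers arrive, each wishing to trade one unit. All valuations are independent and lie in $[0,1]$. Every seller has $F(p)\triangleq\Pr[s\le p]$, and every buyer has $G(q)\triangleq\Pr[b\ge q]$. We call $(F,G)$ a *market*. Reflecting values and prices about $1/2$ exchanges the sides, so we assume $m\le n$.

**Notation.** Hidden constants depend only on $m$, $n$ and the density bound $M$. The learner knows these and $T$. The notation $\widetilde{\mathcal O}$ also hides powers of $\log T$.

**Learning protocol.** The learner posts $p_t$ to all sellers and $q_t$ to all buyers. If $X$ sellers and $Y$ buyers accept, a uniformly random maximum matching makes $N_t=\min\{X,Y\}$ trades. The learner observes only $N_t$, which we call *trade-count feedback*. For $m=1$ this is one-bit feedback. With $h_k(x)\triangleq1-(1-x)^k$, some trade occurs with probability
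$$D(p,q)=S(p)\,W(q),\qquad S\triangleq h_m\circ F,\quad W\triangleq h_n\circ G .$$
Under *two-bit feedback*, the learner instead observes $\mathbb 1\{X\ge1\}$ and $\mathbb 1\{Y\ge1\}$.

**Budget balance.** WBB requires every posted pair to lie in $\mathcal T\triangleq\{(p,q):0\le p\le q\le1\}$. GBB requires $\sum_t(q_t-p_t)N_t\ge0$ on every sample path.

**Benchmark and regret.** Let $\mathsf{GFT}(p,q)$ be the expected sum of $b-s$ over the matched pairs. Throughout,
$$\mathsf{GFT}^\star\triangleq\max_{\mathcal T}\mathsf{GFT},\qquad \mathsf{REG}\triangleq T\cdot\mathsf{GFT}^\star-\mathbb E\sum_{t}\mathsf{GFT}(p_t,q_t).$$
For $m=1$, raising $p$ to $q$ only adds trades with nonnegative gains. The benchmark is then the best common price.

**GFT decomposition.** Let $\nu(x,y)\triangleq\mathbb E\min\{X,Y\}$ for independent $X\sim\mathrm{Bin}(m,x)$ and $Y\sim\mathrm{Bin}(n,y)$. Put $A(p)\triangleq\int_0^pF$ and $B(q)\triangleq\int_q^1G$. The conditional utilities of accepting traders are $U_S=A/F$ and $U_B=B/G$. The matching depends only on who accepts, so
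$$\mathsf{GFT}(p,q)=\Psi\big(p,q,F(p),G(q),A(p),B(q)\big),\qquad \Psi(p,q,x,y,\alpha,\beta)\triangleq\nu(x,y)\Big(\frac\alpha x+\frac\beta y+q-p\Big).\tag{1}$$
Since $xy$ divides $\nu$, the function $\Psi$ is a polynomial. Each trade gains at most one, so densities bounded by $M$ give
$$\mathsf{GFT}(p,q)\le nM\min\{p,1-q\}.\tag{2}$$

## 3 LOWER BOUNDS UNDER WEAK BUDGET BALANCE

This section builds a market with two optimal pairs and breaks the tie by a nearly invisible rescaling. The classes of markets grow with $M$, so we may assume $1<M\le2$. Let $v^\star>0$ be the optimal GFT when all valuations are uniform.

**Lemma 1.** *The uniform market has an optimal pair $(z_1,z_1)$. For every $\lambda\in(0,1)$ there is $\kappa\in(z_1,1)$ such that the base market*
$$F_0(p)=p+\lambda(p-\kappa)^+(1-p),\qquad G_0(q)=1-q$$
*has optimal value $v^\star$, attained both at $(z_1,z_1)$ and at a pair $(p_2,q_2)$ with $p_2\ge\kappa$.*

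The base densities lie in $[1-\lambda,1+\lambda]$, and we take $\lambda$ small enough that this interval lies in $(1/M,M)$. Define the *core*
$$\mathcal C\triangleq\{L\le p\le q\le1-L\},\qquad L\triangleq v^\star/(8n)\le1/8 .$$
By (2), a pair outside the core has GFT at most $v^\star/4$ in any market with densities at most $2$. In particular, the optimal pairs of the base market lie in the core, and $\kappa>L$.

**Construction overview.** Let $m=1$ and $n\ge2$, so that $W_0(q)=1-q^n$. For a small constant $\eta$ and a parameter $\tau\to0$, put $\varepsilon\triangleq\eta\tau^n$. For $\theta=\pm\varepsilon$, define
$$W_\theta(q)=W_0(q)\big(1-\theta\min\{1,(q/\tau)^n\}\big),\qquad F_\theta(p)=\frac{F_0(p)}{1-\theta\min\{1,(1-p)/\tau\}},\tag{3}$$
and $G_\theta=1-(1-W_\theta)^{1/n}$. The two factors are rescaled in opposite directions. The rescaling fades out near the endpoints, where the factors must equal one.

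**Lemma 2.** *For suitable constants $\lambda,\eta>0$ and all small $\tau$:*

*(i) both markets (3) have densities in a fixed compact subinterval of $(1/M,M)$;*

*(ii) $F_\theta(p)W_\theta(q)=F_0(p)W_0(q)$ whenever $p\le1-\tau$ and $q\ge\tau$;*

*(iii) $\mathsf{GFT}_\theta=\mathsf{GFT}_0+\theta\psi+\mathcal O(\varepsilon^2)$ uniformly on $\mathcal C$, where $\psi$ is a fixed bounded function that takes different values at two optimal pairs of the base market.*

**Theorem 1.** *Let $m=1$, $n\ge2$ and $M>1$. There are $c>0$ and two markets with densities at most $M$ such that, for every $T$, every WBB algorithm with trade-count feedback has regret at least $cT$ in one of them.*

**Theorem 2.** *Let $M>1$. Over markets with densities in $[1/M,M]$, every WBB algorithm with trade-count feedback has worst-case regret*

*(i) $\Omega(T^{(2n+1)/(3n+1)})$ if $m=1$ and $n\ge2$;*

*(ii) $\Omega(T^{2/3})$ for all $m$ and $n$.*

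*Proof sketch.* By Lemma 2(iii), each pair loses $\Omega(\varepsilon)$ in one of the two markets. By Lemma 2(ii), only pairs near $(0,0)$ or $(1,1)$ distinguish them. Such a pair costs constant regret and yields information $\mathcal O(\tau\varepsilon^2)$, which gives Theorem 2(i). For Theorem 1, we move the lowest seller values and the highest buyer values slightly inward, so that these pairs never trade. Theorem 2(ii) perturbs one tail of the base market. Appendix A gives the full proofs. □

## 4 MATCHING UPPER BOUNDS UNDER TWO-SIDED DENSITY BOUNDS

This section assumes densities in $[1/M,M]$ and shows that the hidden scale is the only obstacle to the $T^{2/3}$ rate. Set
$$a\triangleq1/(27nM^3),\qquad\bar a\triangleq1-a,\qquad c_0\triangleq a/M .$$
Since $\mathsf{GFT}(1/3,2/3)\ge1/(27M^2)$, eq. (2) places every optimal pair in $\mathcal P\triangleq\{a\le p\le q\le\bar a\}$. On $[a,\bar a]$, both $F$ and $G$ take values in $[c_0,1-c_0]$. Hence $D\ge c_0^2$ on $\mathcal P$. Define the *scales*
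$$\sigma_S\triangleq S(a),\qquad\sigma_B\triangleq W(\bar a).$$
Both lie in $[c_0,1]$, and their product is $D(a,\bar a)$.

**Lemma 3.** *Let $\hat\sigma_S,\hat\sigma_B\in[c_0,1]$ and $\delta\triangleq|\hat\sigma_S-\sigma_S|+|\hat\sigma_B-\sigma_B|$. Given these estimates, Algorithm 1 satisfies WBB, uses only the bits $\mathbb 1\{N_t\ge1\}$, and has regret $\mathcal O(\delta T+T^{2/3}\log^{4/3}T)$ over any number of rounds up to $T$.*

**Algorithm overview.** The algorithm optimizes the function that would equal the GFT if its inputs were exact. Fix a compactly supported $C^2$ function $\varphi_k$ on $\mathbb R$ that equals $h_k^{-1}$ on $[0,1-c_0^k]$. For $x\le\bar a$, $y\ge a$ and $(p,q)\in\mathcal P$, put
$$\tilde S(x)=\frac{D(x,\bar a)}{\hat\sigma_B},\quad\tilde W(y)=\frac{D(a,y)}{\hat\sigma_S},\quad\tilde A(p)=\int_0^p\varphi_m(\tilde S),\quad\tilde B(q)=\int_q^1\varphi_n(\tilde W),\tag{4}$$
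$$V(p,q)=\Psi\big(p,q,\varphi_m(\tilde S(p)),\varphi_n(\tilde W(q)),\tilde A(p),\tilde B(q)\big).\tag{5}$$

Let $\Gamma_j$ be the grid that cuts $[a,\bar a]$ into $2^j$ equal parts. A *level-$j$ pair* is a point of $\Gamma_j^2\cap\mathcal P$. Its *parent* $(p^-,q^+)$ rounds $p$ down and $q$ up to $\Gamma_{j-1}$. For large $T$, set
$$\varepsilon=T^{-1/3}\log^{4/3}T,\quad J=\lfloor\log_2(1/\varepsilon)\rfloor,\quad\ell=\Big\lceil\frac{(J+1)^2\log T}{\varepsilon^{2}}\Big\rceil,\quad K=\lceil\varepsilon^{-1/2}\rceil,\quad r=\Big\lceil\frac{\log T}{K\varepsilon^{2}}\Big\rceil .$$
Each use of $\hat D(p,q)$ posts $(p,q)$ for $\ell$ new rounds. It returns the fraction of them with a trade, clipped to $[c_0^2,1]$. The constant $C$ is fixed in Appendix B.1.

**Algorithm 1** SCALED-SEARCH$(\hat\sigma_S,\hat\sigma_B)$

1. Cut $[0,\bar a]$ into $K$ equal cells. For each cell $i$, post $(x,\bar a)$ for $r$ rounds, drawing $x$ uniformly from the cell each time. Let $\hat s_i$ be the fraction of these rounds with a trade, divided by $\hat\sigma_B$. Let $\hat A(p)$ be the integral over $[0,p]$ of the step function with values $\varphi_m(\hat s_i)$. Compute $\hat B$ symmetrically from pairs $(a,y)$.
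2. Make the three level-$0$ pairs active. Measure $\hat D$ at each, and use (4) to obtain $\hat S_0$ and $\hat W_0$ on $\{a,\bar a\}$.
3. For $j=0,\dots,J$:
   - If $j\ge1$, the active pairs are the level-$j$ pairs whose parents were kept. For each seller price $p$ among them, pick *one* active $(p,q)$ and set $\hat S_j(p)=\hat S_{j-1}(p^-)\hat D(p,q)/\hat D(p^-,q)$. For each buyer price $q$ among them, pick *one* active $(p,q)$ and set $\hat W_j(q)=\hat W_{j-1}(q^+)\hat D(p,q)/\hat D(p,q^+)$.
   - Compute $\hat V$ at the active pairs by inserting $\hat S_j,\hat W_j,\hat A,\hat B$ into (5). Keep the pairs within $3C2^{-j}$ of the largest value.
4. Post a pair kept at level $J$ in all remaining rounds.

**Theorem 3.** *For markets with densities in $[1/M,M]$, the following regret bounds against $\mathsf{GFT}^\star$ are attainable.*

*(i) $\mathcal O(T^{(2n+1)/(3n+1)})$ under WBB with trade-count feedback, if $m=1$ and $n\ge2$.*

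*(ii) $\widetilde{\mathcal O}(T^{2/3})$ under WBB with trade-count feedback, if $m,n\ge2$.*

*(iii) $\widetilde{\mathcal O}(T^{2/3})$ for all $m$ and $n$, under WBB with two-bit feedback or under GBB with trade-count feedback.*

*Proof sketch.* We estimate the scales and apply Lemma 3. Expected error $\delta$ takes $\mathcal O(\delta^{-2-1/n})$ rounds in case (i), and $\mathcal O(\delta^{-2})$ rounds in the other cases. Appendix B gives the full proof. □

## REFERENCES

Donald W. K. Andrews and Marcia M. A. Schafgans. Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, 65(3), 1998.

Anonymous. Bilateral trade with independent sellers and buyers: Tight regret under one-bit feedback. Submission to ICLR 2027, 2026.

Moshe Babaioff, Amitai Frey, and Noam Nisan. Learning to maximize gains from trade in small markets. In *EC*, 2024.

Martino Bernasconi, Matteo Castiglioni, Andrea Celli, and Federico Fusco. No-regret learning in bilateral trade via global budget balance. In *STOC*, 2024.

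Nicolò Cesa-Bianchi, Tommaso Cesari, Roberto Colomboni, Federico Fusco, and Stefano Leonardi. Bilateral trade: A regret minimization perspective. *Mathematics of Operations Research*, 49(1), 2024.

Houshuang Chen, Yaonan Jin, Pinyan Lu, and Chihao Zhang. Tight regret bounds for fixed-price bilateral trade. In *ICALP*, 2026.

Yiding Feng, Mengfan Ma, Bo Peng, and Zongqi Wan. Dynamic pricing in two-sided markets: Learning barriers and price differentiation. arXiv:2602.11691, 2026.

James J. Heckman. Varieties of selection bias. *American Economic Review*, 80(2), 1990.

Anna Lunghi, Matteo Castiglioni, and Alberto Marchesi. Online two-sided markets: Many buyers enhance learning. arXiv:2503.01529, 2025.

## A DEFERRED PROOFS FOR THE LOWER BOUNDS

### A.1 The Base Market

For $X\sim\mathrm{Bin}(m,x)$ and any $f$, we have $x\,\partial_x\mathbb Ef(X)=\mathbb E[X(f(X)-f(X-1))]$. Hence, for $x,y\in(0,1)$,
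$$x\nu_x+y\nu_y=\mathbb E[X\mathbb 1\{X\le Y\}]+\mathbb E[Y\mathbb 1\{Y\le X\}]=\nu+\mathbb E[X\mathbb 1\{X=Y\}]>\nu.\tag{6}$$

*Proof of Lemma 1.* In the uniform market, write $x=p$ and $y=1-q$. The GFT is
$$v(x,y)=\nu(x,y)\big(1-\tfrac{x+y}2\big),\qquad x+y\le1 .$$
A maximizer has $x,y>0$. At such a point, (6) gives $xv_x+yv_y>\nu\cdot(1-x-y)\ge0$. So the maximizer lies on the edge $x+y=1$ and corresponds to a pair $(z_1,z_1)$ with $0<z_1<1$. Stationarity along this edge gives $v_x=v_y$, and therefore $v_x>0$ there.

By (1) and the chain rule,
$$v_x=\Psi_p+\Psi_x+x\Psi_\alpha=-\nu+\Psi_x+\nu=\Psi_x .$$

For $\kappa\in[z_1,1]$, let $\mu(\kappa)$ be the largest GFT over $\kappa\le p\le q\le1$ in the market $(F_0,G_0)$ with parameter $\kappa$. The function $\mu$ is continuous, and $\mu(1)=0$.

When $\kappa=z_1$, the right derivative of $F_0$ at $z_1$ is $1+\lambda(1-z_1)$. The right derivative of $z\mapsto\mathsf{GFT}(z,z)$ at $z_1$ is then $\lambda(1-z_1)\Psi_x>0$. Thus $\mu(z_1)>v^\star$, and some $\kappa\in(z_1,1)$ has $\mu(\kappa)=v^\star$.

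Pairs with $p\le\kappa$ have the same GFT as in the uniform market. Their maximum is therefore also $v^\star$, attained at $(z_1,z_1)$. □

### A.2 A Two-Market Bound

**Lemma 4.** *Suppose that for each small $\varepsilon>0$ there are two markets, labeled $+$ and $-$, with densities at most $2$ and the following properties.*

*(a) $\mathsf{GFT}_\pm=\mathsf{GFT}_0\pm\varepsilon\psi+o(\varepsilon)$ uniformly on $\mathcal C$, where $\psi$ is a fixed bounded function that takes different values at two optimal pairs of the base market.*

*(b) The laws of the trade count agree on $\mathcal C$. On $\mathcal T\setminus\mathcal C$, the KL divergence of the $+$ law from the $-$ law is at most $\omega=\omega(\varepsilon)$.*

*Then there is $c>0$ such that, for all small $\varepsilon$ and all $T$, every WBB algorithm with trade-count feedback has regret at least $c\min\{\varepsilon T,1/\omega\}$ in one of the markets. Here $1/0=\infty$.*

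*Proof.* Let $\pi,\pi'$ be optimal base pairs with $\gamma\triangleq\psi(\pi)-\psi(\pi')>0$. Write $\Delta_\pm=\mathsf{GFT}_\pm^\star-\mathsf{GFT}_\pm$, which is nonnegative on $\mathcal T$. By (a),
$$\mathsf{GFT}^\star_+\ge v^\star+\varepsilon\psi(\pi)-o(\varepsilon),\qquad\mathsf{GFT}^\star_-\ge v^\star-\varepsilon\psi(\pi')-o(\varepsilon).$$
On $\mathcal C$ we have $\mathsf{GFT}_++\mathsf{GFT}_-\le2v^\star+o(\varepsilon)$, and outside $\mathcal C$ we have $\mathsf{GFT}_\pm\le v^\star/4$. So, for small $\varepsilon$,
$$\Delta_\pm\ge v^\star/2\ \text{ on }\mathcal T\setminus\mathcal C,\qquad\Delta_++\Delta_-\ge\gamma\varepsilon/2\ \text{ on }\mathcal T.$$

Let $P_\pm$ be the laws of the full history. Under $P_+$, the expected number of rounds outside $\mathcal C$ is at most $2\,\mathsf{REG}_+/v^\star$. The chain rule and (b) give
$$\mathrm{KL}(P_+\|P_-)\le2\omega\,\mathsf{REG}_+/v^\star .$$
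If $\mathsf{REG}_+>v^\star/(4\omega)$, we are done. Otherwise Pinsker's inequality shows that the measure $\min\{P_+,P_-\}$ has mass at least $1/2$. Then
$$\mathsf{REG}_++\mathsf{REG}_-\ge\int\sum_t(\Delta_++\Delta_-)(p_t,q_t)\,d\min\{P_+,P_-\}\ge\gamma\varepsilon T/4.\qquad\square$$

### A.3 The Rescaled Markets

*Proof of Lemma 2.* Part (ii) is immediate from (3).

For (i), the buyers' distribution function is
$$1-G_\theta(q)=qR(q)^{1/n},\qquad R(q)=1+\theta\,\frac{1-q^n}{\max\{q,\tau\}^n}.$$
It is continuous and piecewise smooth, with values $0$ at $q=0$ and $1$ at $q=1$. We have $|R-1|\le\eta$ and $|qR'|\le n\eta$. Its derivative $R^{1/n}(1+qR'/(nR))$ is therefore $1+\mathcal O(\eta)$, and we fix $\eta$ small enough.

For the seller, $F_\theta(0)=0$, $F_\theta(1)=1$ and $F_\theta'=F_0'+\mathcal O(\varepsilon/\tau)$. The error tends to zero because $n\ge2$.

For (iii), take $\tau<L$ and $(p,q)\in\mathcal C$. Since $m=1$, eq. (1) reads $\mathsf{GFT}=D\cdot(U_S+U_B+q-p)$. By (ii), $D(p,q)$ does not depend on $\theta$. Neither does $U_S(p)$, because $F_\theta$ is a constant multiple of $F_0$ on $[0,p]$.

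It remains to expand $U_B$. Uniformly for $y\in[L,1]$,
$$G_\theta(y)=1-\big(y^n+\theta(1-y^n)\big)^{1/n}=(1-y)\big(1-\theta k(y)\big)+\mathcal O(\varepsilon^2),\qquad k(y)\triangleq\frac1n\sum_{i=0}^{n-1}y^{-i}.\tag{7}$$
As $1-q\ge L$, it follows that $U_{B,\theta}(q)=\frac{1-q}2+\theta u(q)+\mathcal O(\varepsilon^2)$, where
$$u(q)=\frac1{1-q}\int_q^1(1-y)\big(k(q)-k(y)\big)\,dy=\frac1{1-q}\int_q^1w(y)\,dy,\qquad w(y)\triangleq\tfrac12(1-y)^2|k'(y)| .$$
The second equality is integration by parts. This proves the expansion in (iii) with $\psi(p,q)=F_0(p)W_0(q)u(q)$.

For $n\ge2$, the function $w$ is positive and strictly decreasing on $(0,1)$. (For $n=1$ it vanishes, which is why rescaling is harmless in bilateral trade.) Hence $u>0$ and $u'=(u-w)/(1-q)<0$. By continuity, $u'\le-c_1$ on $[L,1-L]$ for some $c_1>0$ that depends only on $n$.

Put $z_2=q_2>z_1$. Since $m=1$, the pair $(z_2,z_2)$ is also optimal in the base market. In the uniform market, the GFT at a common price $z$ is $zW_0(z)/2$, so $z_1$ maximizes $zW_0(z)$. Writing $d_1=z_1W_0(z_1)$, we obtain
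$$F_0(z_2)W_0(z_2)\le z_2W_0(z_2)+\lambda(z_2-z_1)\le d_1+\lambda(z_2-z_1).$$
Since $\psi(z_1,z_1)=d_1u(z_1)$ and $u(z_2)\le u(z_1)-c_1(z_2-z_1)$,
$$\psi(z_2,z_2)\le\psi(z_1,z_1)-(z_2-z_1)\big(c_1d_1-\lambda u(z_1)\big).$$
None of $c_1$, $d_1$ and $u(z_1)$ depends on $\lambda$. Choosing $\lambda<c_1d_1/u(z_1)$ completes the proof. □

### A.4 Proofs of the Lower Bounds

*Proof of Theorem 1.* Start from the markets (3), with $\tau<L/2$. Map seller values in $[0,L]$ onto $[\tau,L-\tau]$ by the increasing affine map. In the same way, map buyer values in $[1-L,1]$ onto $[1-L+\tau,1-\tau]$. Leave all other values unchanged. Densities grow by a factor of at most $L/(L-2\tau)$, so by Lemma 2(i) they remain at most $M$ for small $\tau$.

*The GFT expansion survives.* Let $(p,q)\in\mathcal C$. The acceptance probabilities at this pair are unchanged. The original seller density is constant on $[0,L]$, so contracting about the midpoint preserves $\mathbb E[s\mathbb 1\{s\le p\}]$.

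By the exact formula in (7), the original buyer density is $1+\mathcal O(\varepsilon)$ on $[1-L,1]$. Thus $\mathbb E[b\mathbb 1\{b\ge q\}]$ changes by
$$-\frac{2\tau}L\,\mathbb E\Big[\big(b-1+\tfrac L2\big)\mathbb 1\{b\ge1-L\}\Big]=\mathcal O(\tau\varepsilon).$$
So the GFT changes by $o(\varepsilon)$ uniformly on $\mathcal C$. Condition (a) of Lemma 4 follows from Lemma 2(iii).

*The feedback is identical.* Let $p\le q$.

- If $q<\tau$, then $p<\tau$ and the seller never accepts.
- If $p>1-\tau$, then $q>1-\tau$ and no buyer accepts.
- Otherwise, in terms of the original values, the acceptance events are $\{s\le p'\}$ and $\{b\ge q'\}$, up to null sets. The thresholds do not depend on $\theta$, and they satisfy $p'\le\max\{p,L\}\le1-\tau$ and $q'\ge\min\{q,1-L\}\ge\tau$. By Lemma 2(ii), both markets trade with probability $F_0(p')W_0(q')$.

Thus (b) holds with $\omega=0$. Fix a small $\tau$, independent of $T$, and apply Lemma 4. □

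*Proof of Theorem 2.* (i) Use the markets (3). Lemma 2 gives the density bounds and condition (a).

By Lemma 2(ii), the trade probabilities at a WBB pair can differ only if $p\le q<\tau$ or $1-\tau<p\le q$. Such pairs lie outside the core. They satisfy $D_0\le n\tau$ and $D_\pm=D_0\cdot(1+\mathcal O(\varepsilon))$. The KL divergence is zero if $D_0=0$, and otherwise at most
$$\frac{(D_+-D_-)^2}{D_-(1-D_-)}=\mathcal O(\tau\varepsilon^2).$$
Lemma 4 gives regret $\Omega(\min\{\tau^nT,\tau^{-(2n+1)}\})$. Take $\tau=T^{-1/(3n+1)}$.

(ii) Let $\zeta(x)=(\min\{x,L-x\})^+$. Perturb the base market in one of two ways: replace $F_0$ by $F_0\pm\varepsilon\zeta$, or replace $G_0(q)$ by $G_0(q)\pm\varepsilon\zeta(1-q)$. For small $\varepsilon$, the densities stay in $[1/M,M]$.

On the core, only $A$ or $B$ changes, and it changes by $\pm\varepsilon L^2/4$. By (1), the expansion in (a) holds with $\psi=\frac{L^2}4\nu/x$ in the first case and $\psi=\frac{L^2}4\nu/y$ in the second, where $(x,y)=(F_0(p),G_0(q))$.

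The map $(x,y)\mapsto(\nu/x,\nu/y)$ is injective on $(0,1)^2$. Indeed, its value determines $x/y$, and by (6), $\nu(tx,ty)/t$ is strictly increasing in $t$. So at least one choice of $\psi$ separates the two optimal pairs of Lemma 1, and we use that choice.

The feedback laws agree on the core. Since $\zeta(x)\le x$ and $\zeta$ vanishes beyond $L$, one trader's acceptance bit has KL divergence $\mathcal O(\varepsilon^2)$ at every price. By data processing, $\omega=\mathcal O(\varepsilon^2)$. Apply Lemma 4 with $\varepsilon=T^{-1/3}$. □

## B DEFERRED PROOFS FOR THE UPPER BOUNDS

### B.1 Regret Analysis of the Search

*Proof of Lemma 3.* Every posted pair has $p\le q$, so every round has nonnegative regret. Stopping early can only lower the total. We may therefore analyze a run that completes steps 1–3 and then spends $T$ rounds in step 4. Steps 1–3 take $\mathcal O(Kr+2^J\ell)=\mathcal O(T)$ rounds.

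*The function $V$.* The functions $\tilde S=(\sigma_B/\hat\sigma_B)S$ and $\tilde W=(\sigma_S/\hat\sigma_S)W$ are bounded and $\mathcal O(1)$-Lipschitz, uniformly in the inputs. They are within $\mathcal O(\delta)$ of $S$ and $W$. Also, $\varphi_m(S)=F$ on $[0,\bar a]$ and $\varphi_n(W)=G$ on $[a,1]$. Since $\Psi$ is a polynomial evaluated on a bounded set, $V$ is $\mathcal O(1)$-Lipschitz, and
$$|V-\mathsf{GFT}|=\mathcal O(\delta)\quad\text{on }\mathcal P.\tag{8}$$

*The integrals.* Let $s_i=\mathbb E\hat s_i$, the average of $\tilde S$ over cell $i$. For $x$ in this cell, Taylor's theorem gives
$$\varphi_m(\hat s_i)-\varphi_m(\tilde S(x))=\varphi_m'(s_i)(\hat s_i-s_i)-\varphi_m'(s_i)(\tilde S(x)-s_i)+\mathcal O\big((\hat s_i-s_i)^2+K^{-2}\big).$$
We integrate the three terms over $[0,p]$. By Hoeffding's inequality and a union bound, the following bounds hold together with probability $1-\mathcal O(1/T)$.

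- The integral of the first term is piecewise linear in $p$. At a cell boundary, it is a sum of at most $Kr$ independent centered variables of size $\mathcal O(1/(Kr))$. So it is $\mathcal O(\sqrt{\log T/(Kr)})=\mathcal O(\varepsilon)$ for all $p$.
- The second term integrates to zero over a whole cell, and to $\mathcal O(K^{-2})=\mathcal O(\varepsilon)$ over part of one.
- The third term is $\mathcal O(\log T/r+K^{-2})=\mathcal O(\varepsilon)$.

Hence $\sup|\hat A-\tilde A|=\mathcal O(\varepsilon)$. The same argument applies to $\hat B$.

*The ratios.* Level $j$ uses at most $4(2^j+1)$ blocks of $\ell$ rounds, all at pairs in $\mathcal P$. Apply Hoeffding's inequality to each block, conditionally on its past. With probability $1-\mathcal O(1/T)$, every $\hat D$ has error at most $\varepsilon/(J+1)$. As $D,\hat D\ge c_0^2$, every $\log\hat D$ then has error $\mathcal O(\varepsilon/(J+1))$.

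The product form gives $\tilde S(p)=\tilde S(p^-)D(p,q)/D(p^-,q)$. So the error of $\log\hat S_j(p)$ is a signed sum of at most $2j+1$ such errors, and is $\mathcal O(\varepsilon)$. The same holds for $\hat W_j$. Thus $|\hat V-V|=\mathcal O(\varepsilon)$ at every active pair.

Fix $C=C(m,n,M)$ so that this error is at most $C\varepsilon$ and $V$ is $C$-Lipschitz in the maximum norm. The failure events contribute $\mathcal O(1)$ regret, and we now exclude them.

*Elimination.* Let $V^\star=\max_{\mathcal P}V$. Round a maximizer to level $j$, taking $p$ down and $q$ up. The parent of this rounding is the rounding to level $j-1$. If the level-$j$ rounding is active, then, since $\varepsilon\le2^{-j}$, it has $\hat V\ge V^\star-2C2^{-j}$. Every active pair has $\hat V\le V^\star+C2^{-j}$. By induction, the rounding is kept at every level. It follows that every pair kept at level $j$ has $V\ge V^\star-6C2^{-j}$.

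*Regret.* A pair posted at level $j\ge1$ is within $2^{-j}$ of a kept parent. By (8), its regret is $\mathcal O(2^{-j}+\delta)$. This bound is trivial at level $0$. Apart from the $\delta$ terms, each level therefore costs $\mathcal O(\ell)$. Step 1 costs $\mathcal O(Kr)$, and step 4 costs $\mathcal O(\varepsilon+\delta)$ per round. The total is
$$\mathcal O(\varepsilon^{-2}\log^4T+\varepsilon T+\delta T)=\mathcal O(T^{2/3}\log^{4/3}T+\delta T).\qquad\square$$

### B.2 Estimating the Scales

**Observation 1.** *Let $I\subseteq[0,1]$ be a closed interval, $c\in I$, $y>0$ and $\hat x,\hat y\ge0$. Let $\hat c$ be $\hat x/\hat y$ clipped to $I$, or any point of $I$ if $\hat y=0$. Then*
$$|\hat c-c|\le\frac{|\hat x-cy|+2|\hat y-y|}{y}.$$

Indeed, $y|\hat c-c|\le\hat y|\hat c-c|+|\hat y-y|\le|\hat x-c\hat y|+|\hat y-y|$.

*Proof of Theorem 3.* In each case we estimate the scales, clip the estimates to $[c_0,1]$, and run Algorithm 1 in the remaining rounds. Each estimation round costs $\mathcal O(1)$ regret. We apply Lemma 3 conditionally on the estimation stage.

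(i) Let $\tau=T^{-1/(3n+1)}$ and $\ell_0=\lceil\tau^{-(2n+1)}\rceil$. Post each of $(\tau,\bar a)$, $(\tau,\tau)$ and $(a,\bar a)$ for $\ell_0$ rounds. Call the trade frequencies $\hat x$, $\hat y$ and $\hat d$. Estimate $\sigma_B$ by $\hat x/\hat y$, and then $\sigma_S$ by $\hat d/\hat\sigma_B$.

We have $W(\tau)\ge1-(M\tau)^n$. For large $T$, it follows that $y\triangleq D(\tau,\tau)\ge\tau/(2M)$, and
$$\mathbb E\hat x=\sigma_By/W(\tau)=\sigma_By+\mathcal O(y\tau^n).$$
Both $\hat x$ and $\hat y$ have variance at most $y/\ell_0$. Observation 1 gives
$$\mathbb E|\hat\sigma_B-\sigma_B|=\mathcal O\big(\tau^n+(y\ell_0)^{-1/2}\big)=\mathcal O(\tau^n).$$
A second application gives the same bound for $\hat\sigma_S$. The regret is therefore
$$\mathcal O\big(\ell_0+\tau^nT+T^{2/3}\log^{4/3}T\big)=\mathcal O\big(T^{(2n+1)/(3n+1)}\big),$$
because $(2n+1)/(3n+1)>2/3$.

(ii) Let $\ell_0=\lceil T^{2/3}\rceil$. Post each of $(a,\bar a)$ and $(\bar a,\bar a)$ for $\ell_0$ rounds. Write $x=F(\bar a)$ and $t=F(a)/F(\bar a)$. Both lie in $I=[c_0,1-c_0]$, since $t\ge F(a)$ and $1-t\ge(1-2a)/M$.

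Because $m\le n$, exactly $m$ trades occur when all sellers and at least $m$ buyers accept. The probabilities of this event at the two pairs have ratio $t^m$. The probabilities of at least one trade have ratio
$$\rho(t,x)\triangleq h_m(tx)/h_m(x).$$
All four probabilities are at least $c_0^{2m}$. Observation 1 therefore gives estimates $\hat t\in I$ and $\hat\rho$ with expected errors $\mathcal O(\ell_0^{-1/2})$.

To recover $x$, note that
$$\partial_x\log\rho(t,x)=\frac{e(tx)-e(x)}x,\qquad e(x)\triangleq\frac{xh_m'(x)}{h_m(x)}=\frac m{\sum_{i=0}^{m-1}(1-x)^{-i}} .$$
For $m\ge2$, the function $e$ is strictly decreasing. By compactness, $\partial_x\rho\ge c_2>0$ on $I^2$. Let $\hat x\in I$ minimize $|\rho(\hat t,\cdot)-\hat\rho|$. Then
$$c_2|\hat x-x|\le|\rho(\hat t,\hat x)-\rho(\hat t,x)|\le2|\rho(\hat t,x)-\hat\rho|=\mathcal O\big(|\hat t-t|+|\hat\rho-\rho(t,x)|\big).$$
Estimate $\sigma_S$ by $h_m(\hat t\hat x)$. Estimate $\sigma_B$ by the fraction of rounds at $(a,\bar a)$ with a trade, divided by $\hat\sigma_S$. Then $\mathbb E\delta=\mathcal O(T^{-1/3})$, and Lemma 3 gives the bound.

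(iii) Again let $\ell_0=\lceil T^{2/3}\rceil$. Under two-bit feedback, the two bits at $(a,\bar a)$ have means $\sigma_S$ and $\sigma_B$. So $\ell_0$ rounds give $\mathbb E\delta=\mathcal O(T^{-1/3})$. The product of the two bits is the bit that Algorithm 1 needs.

Under GBB, first post $(1/3,2/3)$ until $6\ell_0$ rounds have had a trade. This takes $\mathcal O(\ell_0)$ rounds in expectation and earns at least $2\ell_0$. Then post each of $(a,0)$ and $(1,\bar a)$ for $\ell_0$ rounds. Their trade probabilities are $\sigma_S$ and $\sigma_B$, so again $\mathbb E\delta=\mathcal O(T^{-1/3})$. Each of these $2\ell_0$ rounds loses at most $am\le1$, and all other rounds satisfy WBB. The cumulative profit is thus never negative. □

## C CONCLUSION AND FUTURE WORK

The product form of the trade probability does not by itself give $\widetilde{\mathcal O}(T^{2/3})$ regret under WBB. The bilateral result also relies on the GFT being unchanged when the two factors are rescaled, and a second buyer removes this property. For one seller and $n\ge2$ independent, identically distributed buyers, the minimax regret from trade counts is linear under an upper density bound. Under two-sided density bounds it is $\Theta(T^{(2n+1)/(3n+1)})$.

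Our upper bounds need densities bounded away from zero and identically distributed traders on each side. We leave open the rate for $m,n\ge2$ under an upper density bound alone, as well as the dependence of the constants on the market size.
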